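\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,cite}
\let\proof\relax \let\endproof\relax
\usepackage{amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\ran}{ran}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{pfof}[1]{\par\vspace{1ex}\noindent\textit{Proof of #1:}\hspace{0.5em}}{\hfill$\square$\par\vspace{1ex}}

\title{\LARGE \bf A Matching Condition for Abolishing Seizures by Strong Coupling in Networks of Bistable Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

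\begin{document}
\maketitle

\begin{abstract}
Networks of bistable oscillators are a common model of epilepsy, with a stable equilibrium standing for normal activity and a coexisting oscillation for a seizure. In a uniform complete network, strong additive coupling destabilizes the equilibrium. In this paper, we ask whether other connection weights can instead make it globally stable, with no controller and no change to the nodes. We show that they can. On a connected graph, it suffices that the peak gain of one node be smaller than the total damping of that node and the nodes covered by some matching. Suitable excitatory and inhibitory weights then give global exponential and input-to-state stability at all large coupling strengths. For nodes with a common frequency, this condition is also necessary at strong coupling among safe weightings, meaning those that keep the equilibrium linearly stable whatever bistable nodes they connect. For arbitrary weights and strengths, we show that a convex Lyapunov function can exist only if the total damping is at least $2/5$ of the smallest peak gain.
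\end{abstract}

\section{INTRODUCTION}

Epileptic seizures are often described as transitions between two coexisting states of a neuronal population, one at rest and one oscillating \cite{Kalitzin}. In this description, resistance to seizures is measured by the region of attraction of the rest state. Populations do not act alone, and the connections between them reshape this region.

Qin, El-Gazzar, Bassett, Pasqualetti, and van Gerven \cite{Qin} studied this effect for identical bistable oscillators with additive coupling on a complete graph. Their estimate of the region of attraction shrinks as coupling of either sign grows, and the rest state eventually becomes unstable. They remark that other networks may behave differently. We ask how far the trend can be reversed. \emph{Can the wiring alone enlarge the region of attraction to the whole state space, and on which graphs?}

\textbf{Related work.} The influence of network structure on seizures in this model has been explored in \cite{Benjamin,Kissack}, and additive and diffusive coupling are compared in \cite{Lopes}. Recent work protects the rest state by adding a controller: pinning feedback in networks \cite{Liu}, or pulsatile feedback that enlarges the region of attraction of one oscillator \cite{Zhao}. The closest result on coupling alone is due to Atay \cite{Atay}, who showed that weakly nonlinear oscillators, including bistable ones, can be quenched by diffusive coupling with delays or frequency differences. There, the self-term of the diffusive coupling supplies extra damping. Additive coupling has no such term, and we use neither delays nor frequency differences.

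The linear prototype of our mechanism is stabilization by rotation: a matrix can be made Hurwitz by adding a skew-symmetric matrix exactly when its trace is negative \cite{Crauel}. Graph conditions for linear stabilizability are studied in \cite{Belabbas}, and the relation between matchings and the spectra of skew-symmetric matrices in \cite{Monfared}. These results do not settle our question. When all oscillators are frozen at their peak gains, the resulting linear system is unstable for every wiring.

\textbf{Contribution.} We make three contributions. First, we give a condition, in terms of matchings, under which a connected graph of possibly different oscillators can be wired so that strong coupling makes the rest state globally exponentially stable and input-to-state stable. Each node can be taken purely excitatory or purely inhibitory.

Second, we prove that the condition is exact at strong coupling when the nodes share a frequency and the wiring is safe, that is, unable to destabilize the rest state for any bistable nodes. For $n$ identical nodes with damping $|\sigma|$ and peak gain $a^2b$, on a graph with matching number $\nu$, it reads
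\[
\min\{n,\,2\nu+1\}\,|\sigma|>a^2b .
\]

Third, we consider arbitrary wirings and coupling strengths. On graphs with a perfect matching, we show that no network admitting a convex Lyapunov function improves on our condition by more than a factor $5/2$.

\textbf{Notation:} We identify $\Cx^n$ with $\R^{2n}$. Gradients refer to the inner product $v\cdot w=\operatorname{Re}(v^*w)$, and $e_k$ is the $k$th coordinate vector. A matching is a possibly empty set of pairwise disjoint edges, and the matching number is the largest size of a matching. Given a matching $M$ and a node $r$, the set $\CI(M,r)$ consists of $r$ and the endpoints of the edges in $M$.

\section{Problem Formulation}

Let $\CG$ be a connected undirected graph without loops on $n\ge2$ nodes. A \emph{wiring} on $\CG$ is a real matrix $A$ with $A_{k\ell}=0$ unless $\{k,\ell\}$ is an edge. In particular, $A_{kk}=0$. With $z_k=x_k+iy_k$, we consider
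\begin{align}\label{network}
\dot z_k={}&\big(i\omega_k+\sigma_k+2a_kb_k|z_k|^2-b_k|z_k|^4\big)z_k\nonumber\\
&+C\sum_{\ell=1}^nA_{k\ell}z_\ell+u_k(t),
\end{align}
where $\omega_k,a_k,b_k,C>0$, and $u$ is a bounded input that is zero unless stated otherwise. The network of \cite{Qin} has identical nodes and $A_{k\ell}=1/n$ for all $k\ne\ell$, or the negative of this wiring.

Define the \emph{damping} $s_k$ and the \emph{peak gain} $h_k$ by
\[
s_k\coloneqq-\sigma_k,\qquad h_k\coloneqq a_k^2b_k,
\]
and let $g(\xi)\coloneqq2\xi-\xi^2\le1$. The radial growth rate of an isolated node is then $-s_k+h_kg(|z_k|^2/a_k)$. We always assume $0<s_k<h_k$, which is the bistable regime \cite{Qin}.

We call the network \emph{seizure-free} if $z=0$ is globally asymptotically stable. Two familiar kinds of wiring never achieve this when the nodes share a frequency. The next two lemmas are proved in the Appendix.

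\begin{lemma}\label{nogo}
Suppose that all $\omega_k$ are equal. If $A$ is symmetric or has nonnegative entries, then \eqref{network} is not seizure-free for any $C>0$.
\end{lemma}

We therefore look at nonreciprocal wirings with mixed signs. A natural requirement is that the wiring should not itself destabilize the rest state, as strong coupling does in \cite{Qin}.

\begin{definition}
A wiring $A$ is \emph{safe} if the linearization of \eqref{network} at $z=0$ is Hurwitz for every $C>0$ and every choice of bistable parameters $(\omega_k,\sigma_k,a_k,b_k)_{k=1}^n$.
\end{definition}

\begin{lemma}\label{safe}
An irreducible wiring is safe if and only if $A=DSD^{-1}$, where $S$ is real skew-symmetric and $D=\operatorname{diag}(d_1,\dots,d_n)$ is positive.
\end{lemma}

The algebraic content of Lemma~\ref{safe} is known \cite[Sec.~6]{AlAhmadieh}, and a unitary analogue appears in \cite{Schlecht}. For such a wiring, set $w=D^{-1}z$ and $\kappa_k=d_k^2/a_k$. Then \eqref{network} becomes
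\begin{subequations}\label{scaled}
\begin{align}
\dot w&=CSw+F(w)+D^{-1}u,\\
F_k(w)&=\big(i\omega_k-s_k+h_kg(\kappa_k|w_k|^2)\big)w_k .
\end{align}
\end{subequations}
The coupling conserves $\|w\|^2$, so it only moves energy between nodes. Our aim is to determine when this is enough to make the network seizure-free at large $C$. The design variables are $S$ and the numbers $\kappa_k>0$.

\section{Seizure-Free Networks}

\subsection{The matching condition}

The condition that answers our question is the following:
\begin{equation}\label{matching}
h_r<\sum_{k\in\CI(M,r)}s_k\quad
\begin{array}{l}\text{for some node $r$ and}\\ \text{some matching $M$ of $\CG$.}\end{array}
\end{equation}

\begin{theorem}[Global Stability]\label{sufficiency}
Suppose that \eqref{matching} holds. Then there are a safe wiring $A$ on $\CG$ and constants $C_0,K,\alpha>0$ such that, for all $C\ge C_0$, the following statements hold:\\
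(i) For every initial state and every bounded input,
\[
\|z(t)\|\le Ke^{-\alpha t}\|z(0)\|+K\sup_{0\le\tau\le t}\|u(\tau)\|.
\]
In particular, the network is seizure-free.\\
(ii) The unforced network has a strongly convex global Lyapunov function.\\
The wiring can be chosen on a spanning tree of $\CG$, with the outgoing weights of each node all of one sign.
\end{theorem}

The input-to-state estimate for one oscillator in \cite{Qin} requires small initial states and small inputs. Here neither is restricted, so any seizure provoked by a perturbation dies out once the perturbation ends.

If $\CG$ has a perfect matching, \eqref{matching} reads $\min_kh_k<\sum_ks_k$. Only the smallest peak gain enters, and the others may be arbitrarily large. The reason is as follows. The matrix $S$ spreads each mode of oscillation over many nodes, all of which damp it. The matrix $D$ gives these nodes very different amplitudes. When node $r$ is near its peak gain, the others are too quiet to amplify the mode. When another node is near its peak, node $r$ is far beyond its own and dissipates strongly. Modes that miss node $r$ need a separate argument, and they lead to Definition~\ref{protective} below.

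\subsection{Averaging and the choice of weights}

For a real polynomial $\varphi$ on $\Cx^n$, let $L\varphi(w)\coloneqq\nabla\varphi(w)\cdot Sw$ and
\[
\avg{\varphi}(w)\coloneqq\lim_{T\to\infty}\frac1T\int_0^T\varphi(e^{tS}w)\,dt .
\]
We use a standard step of averaging theory \cite{Sanders} in the following form.

\begin{lemma}\label{averaging}
Let $P$ be a real polynomial with $LP=0$, and put $\varphi=\nabla P\cdot F$. There is a polynomial $W=O(\|w\|^2)$ at the origin, provided $\varphi=O(\|w\|^2)$ there, with the following property. If $\chi$ is a smooth, compactly supported function of $\|w\|$, then $P_C\coloneqq P+C^{-1}\chi W$ satisfies
\begin{equation}\label{corrected}
\dot P_C=\chi\avg\varphi+(1-\chi)\varphi+C^{-1}\nabla(\chi W)\cdot F
\end{equation}
along the unforced system \eqref{scaled}.
\end{lemma}

\begin{proof}
Composition with $e^{tS}$ is a bounded group on each space of homogeneous polynomials. Each such space is therefore $\ker L\oplus\ran L$, and averaging is the projection onto $\ker L$. Solve $LW=\avg\varphi-\varphi$ degree by degree. Since $LP=L\chi=0$, differentiation gives \eqref{corrected}.
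\end{proof}

Both of our applications have $\nabla P(0)=0$, so that $\varphi=O(\|w\|^2)$. For $P=\frac12\|w\|^2$, the function $\varphi$ is
\[
q(w)\coloneqq\sum_k\big(-s_k+h_kg(\kappa_k|w_k|^2)\big)|w_k|^2 ,
\]
and we want $\avg q$ to be negative definite. Define
\[
Q_k(v)\coloneqq\sum_\ell s_\ell|v_\ell|^2-h_k|v_k|^2 .
\]

\begin{definition}\label{protective}
Fix a numbering of the nodes. An eigenvector $v\in\Cx^n$ of $S$ is \emph{unprotected at $k$} if $v_1=\dots=v_{k-1}=0$ and $Q_k(v)\le0$. The matrix $S$ is \emph{protective} if no eigenvector is unprotected at any $k$.
\end{definition}

Note that an eigenvector unprotected at $k$ has $v_k\ne0$. The next lemma, proved in the Appendix, is where the matching is used.

\begin{lemma}\label{construction}
If \eqref{matching} holds, then for some numbering of the nodes there is a protective skew-symmetric matrix $S$ whose graph is a spanning tree of $\CG$.
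\end{lemma}

\begin{lemma}\label{scales}
If $S$ is protective, there are $\kappa_1,\dots,\kappa_n>0$ and $c>0$ such that $\avg q(w)\le-c\|w\|^2$ for all $w$.
\end{lemma}

\begin{proof}
Write $w=\sum_\lambda w^\lambda$, with components in the distinct eigenspaces of $S$. Then
\[
\pi_k(w)\coloneqq\avg{|w_k|^2}=\sum_\lambda|w_k^\lambda|^2,
\]
and $\sum_k\pi_k(w)=\|w\|^2$. Consider the subspaces $N_j\coloneqq\{w\colon\pi_1(w)=\dots=\pi_{j-1}(w)=0\}$, so that $N_1=\Cx^n$ and $N_{n+1}=\{0\}$. For $w\in N_j$, each nonzero component $w^\lambda$ has $Q_j(w^\lambda)>0$. Summing gives
\begin{equation}\label{budget}
h_j\pi_j(w)<\sum_ks_k\pi_k(w),\qquad w\in N_j\setminus\{0\}.
\end{equation}

Let $H_k(w)\coloneqq h_k\avg{g(\kappa_k|w_k|^2)|w_k|^2}$. Put $\hat w=w/\|w\|$ and $\zeta_k=\kappa_k\|w\|^2$. From $g\le1$, $|w_k|\le\|w\|$, and Jensen's inequality $\avg{|w_k|^6}\ge\pi_k^3$, we obtain
\begin{equation}\label{gainbound}
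\frac{H_k(w)}{\|w\|^2}\le h_k\min\big\{\pi_k(\hat w),\;2\zeta_k-\zeta_k^2\pi_k(\hat w)^3\big\}.
\end{equation}

We choose $\kappa_n,\kappa_{n-1},\dots,\kappa_1$ in turn so that
\[
\Delta_j\coloneqq\sum_{k\ge j}H_k-\sum_{k=1}^ns_k\pi_k<0\quad\text{on }N_j\setminus\{0\}.
\]
This is vacuous for $j=n+1$. Suppose that it holds for $j+1$, but that no $\kappa_j$ works. Then there are sequences $\kappa_j\to\infty$ and $w\in N_j\setminus\{0\}$ along which $\Delta_j(w)\ge0$. We may assume that $\hat w\to v\in N_j$ and $\|w\|\to\rho\in[0,\infty]$. By \eqref{gainbound}, all ratios $H_k/\|w\|^2$ are bounded above.

\textbf{Case 1:} $\rho=0$. Then $\zeta_k\to0$ for $k>j$. By \eqref{gainbound} and \eqref{budget},
\[
\limsup\frac{\Delta_j(w)}{\|w\|^2}\le h_j\pi_j(v)-\sum_ks_k\pi_k(v)<0 .
\]

\textbf{Case 2:} $\rho>0$ and $\pi_j(v)>0$. Then $\zeta_j\to\infty$, and $H_j/\|w\|^2\to-\infty$.

\textbf{Case 3:} $\rho>0$ and $\pi_j(v)=0$. Then $v\in N_{j+1}$ and $\limsup H_j/\|w\|^2\le0$. If $\rho<\infty$, we have $\Delta_{j+1}(w)\to\Delta_{j+1}(\rho v)<0$. If $\rho=\infty$, some $k>j$ has $\pi_k(v)>0$, and $H_k/\|w\|^2\to-\infty$.

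Each case contradicts $\Delta_j(w)\ge0$, which completes the induction. Hence $\avg q=\Delta_1$ is negative away from the origin. The ratio $\avg q/\|w\|^2$ is at most $-\min_ks_k+O(\|w\|^2)$ near the origin and tends to $-\infty$ at infinity. Compactness now gives $c$.
\end{proof}

\begin{pfof}{Theorem~\ref{sufficiency}}
Take $S$ from Lemma~\ref{construction}. On a tree, conjugation by a diagonal matrix with entries $\pm1$ can produce any skew-symmetric sign pattern, and it preserves protectiveness. We may therefore two-color the tree and make the columns of one color nonnegative and those of the other nonpositive. Take $\kappa_k$ and $c$ from Lemma~\ref{scales}, set $d_k=\sqrt{a_k\kappa_k}$, and let $A=DSD^{-1}$. This wiring is safe by Lemma~\ref{safe}.

Outside some ball we have $q(w)\le-c\|w\|^2$. Apply Lemma~\ref{averaging} with $P=\frac12\|w\|^2$ and with $0\le\chi\le1$ equal to one on this ball, and write $V=P_C$. The function $\chi W$ has compact support and is $O(\|w\|^2)$. For large $C$, the eigenvalues of the Hessian of $V$ therefore lie in $[\frac12,\frac32]$, so that
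\[
\tfrac14\|w\|^2\le V\le\tfrac34\|w\|^2,\qquad\|\nabla V\|\le\tfrac32\|w\| .
\]
The last term in \eqref{corrected} is at most $\frac c2\|w\|^2$ for large $C$. Including the input, we arrive at
\begin{align*}
\dot V&\le-\frac c2\|w\|^2+\frac32\|w\|\,\|D^{-1}u\|\\
&\le-\frac c3V+\frac9{4c}\|D^{-1}u\|^2 .
\end{align*}
Both statements follow.
\end{pfof}

For an explicit example, take two identical nodes with $a=b=1$, $A_{12}=2$, and $A_{21}=-\frac12$. Here $S_{12}=1$ and $(\kappa_1,\kappa_2)=(1,\frac14)$. Since $e^{\pi S/2}$ exchanges $|w_1|$ and $|w_2|$, writing $\eta=|w_1|^2$ gives
\[
\avg q=\big\langle\eta\,\big(2\sigma+g(\eta)+g(\eta/4)\big)\big\rangle\le\big(\sigma+\tfrac{25}{34}\big)\|w\|^2 .
\]
This pair is seizure-free at strong coupling whenever $-1<\sigma<-25/34$.

\section{Limits of Rewiring}

\subsection{Safe wirings at strong coupling}

We next prove a converse to Theorem~\ref{sufficiency}.

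\begin{theorem}[Necessity of the Matching Condition]\label{necessity}
Suppose that all $\omega_k$ equal $\omega$ and that \eqref{matching} fails. Then, for every safe wiring $A$ on $\CG$, there is $C_0$ such that the network is not seizure-free for any $C\ge C_0$.
\end{theorem}

The averaged system may have degenerate equilibria, and these need not persist at finite $C$. We instead construct a forward invariant set that is not contractible. We use a classical theorem of Smith theory \cite[Chs.~III and IV]{Bredon}: if a torus acts smoothly on a compact contractible manifold with boundary, then the fixed-point set has the rational cohomology of a point. In particular, that set is connected.

\begin{proof}
Some irreducible diagonal block of $A$, possibly of size one, receives no input from the other nodes. This block is safe, and \eqref{matching} fails on its subgraph. It suffices to show that this autonomous subsystem is not seizure-free. By Lemma~\ref{safe}, we may thus work with \eqref{scaled}. Choose a node $r$ that minimizes $h_k/\kappa_k$.

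\textbf{Step 1: Some eigenvector $v$ of $S$ has $Q_r(v)\le0$.}
The subspace $\mathcal K=\ran S+\Cx e_r$ is invariant under $S$. Let the columns of $Y$ be an orthonormal basis of $\mathcal K$ made of eigenvectors, and let $\Pi=YY^*$. Then $\Pi_{rr}=1$. If every column had $Q_r>0$, summing would give $h_r<\sum_\ell s_\ell\Pi_{\ell\ell}$.

For a set $I$ of $\dim\mathcal K$ nodes, let $Y_I$ consist of the corresponding rows. By the Cauchy--Binet formula, the numbers $|\det Y_I|^2$ sum to one, and those with $\ell\in I$ sum to $\Pi_{\ell\ell}$. Hence some $I$ satisfies $\det Y_I\ne0$ and $h_r<\sum_{\ell\in I}s_\ell$.

Restriction to $I\setminus\{r\}$ maps $\mathcal K$ onto $\Cx^{I\setminus\{r\}}$ and annihilates $e_r$. The rows of $S$ indexed by $I\setminus\{r\}$ are therefore independent. Extend them to a basis of the row space, indexed by a set $B$. The principal submatrix of $S$ on $B$ is nonsingular, so its Pfaffian has a nonzero term. This term is a matching $M$ of $\CG$ that covers $B$. Then $I\subset\CI(M,r)$, and \eqref{matching} holds, a contradiction.

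\textbf{Step 2: A disconnected sublevel set.}
Let $E$ be the eigenspace containing $v$, with eigenvalue $i\lambda$. Write $\xi_k=\kappa_k|w_k|^2$ and $\Gamma(\xi)=\int_0^\xi g$. Then $F(w)=i\omega w-\nabla U(w)$, where
\[
U(w)\coloneqq\frac12\sum_k\Big(s_k|w_k|^2-\frac{h_k}{\kappa_k}\Gamma(\xi_k)\Big).
\]
We claim that $\{w\in E\colon U(w)\le c\}$ is disconnected for all $c$ in an open interval of positive numbers. We use the Nehari method \cite{Szulkin} on a truncated potential.

Define $\tilde\Gamma$ and $\tilde U$ by replacing $g$ with $\tilde g(\xi)=g(\min\{\xi,1\})$. Then $\tilde U\le U$, with equality on the polydisc $\CP=\{w\colon\max_k\xi_k<1\}$. For $w\ne0$, let
\[
\mu(w)\coloneqq\frac{w\cdot\nabla\tilde U(w)}{\|w\|^2}=\sum_k\big(s_k-h_k\tilde g(\xi_k)\big)\frac{|w_k|^2}{\|w\|^2}.
\]
This function is positive near the origin and strictly decreasing along rays inside $\CP$. On the closed set $\CN\coloneqq\{w\in E\setminus\{0\}\colon\mu(w)=0\}$, we have
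\begin{equation}\label{nehari}
\tilde U(w)=\sum_k\frac{h_k}{2\kappa_k}\psi(\xi_k),\qquad\psi(\xi)\coloneqq\xi\tilde g(\xi)-\tilde\Gamma(\xi).
\end{equation}
Here $\psi(\xi)=\xi^2-\frac23\xi^3$ on $[0,1]$, and $\psi=\frac13$ on $[1,\infty)$. Put $c_0=h_r/(6\kappa_r)$. By \eqref{nehari} and the choice of $r$, the function $\tilde U$ is positive on $\CN$, and every point of $\CN$ with $\tilde U<c_0$ lies in $\CP$.

Such a point exists. Scale $v$ so that $\kappa_r|v_r|^2=1$. Then
\[
\|v\|^2\mu(v)=Q_r(v)-\sum_{k\ne r}h_k\tilde g(\kappa_k|v_k|^2)|v_k|^2<0 .
\]
The inequality is strict because either the last sum is positive, or $v$ is a multiple of $e_r$ and $s_r<h_r$. Hence $tv\in\CN$ for some $t\in(0,1)$. Using $Q_r(v)\le0$ and $\tilde\Gamma\ge0$, we get
\[
\tilde U(tv)\le\frac{h_r}{2\kappa_r}\big(t^2-\Gamma(t^2)\big)=c_0\big(1-(1-t^2)^3\big)<c_0 .
\]

By compactness, $\tilde U$ attains its minimum $c_*\in(0,c_0)$ over $\CN$ at a point $w_*\in\CP$. For $t>1$ close to one, the point $w'=tw_*$ lies in $\CP$ and satisfies $\mu(w')<0$ and $U(w')=\tilde U(w')<c_*$. Now let $\max\{0,U(w')\}<c<c_*$. The set $\{w\in E\colon U(w)\le c\}$ contains $0$ and $w'$. It misses $\CN$, where $U\ge\tilde U\ge c_*$. It is thus split by the open sets $\{0\}\cup\{\mu>0\}$ and $\{\mu<0\}$, which proves the claim.

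\textbf{Step 3: A noncontractible sublevel set.}
The polynomial $\bar U\coloneqq\avg U$ is coercive. It is invariant under $e^{tS}$ and under multiplication by $e^{i\theta}$, and it equals $U$ on $E$. By Sard's theorem, we can choose $c$ in the interval of Step 2 to be a regular value of $\bar U$. Then $\CM\coloneqq\{\bar U\le c\}$ is a compact manifold with boundary. The closure of $\{e^{-i\lambda t}e^{tS}\colon t\in\R\}$ is a torus that acts smoothly on $\CM$. Its fixed-point set is $\CM\cap E$, which is disconnected. By the theorem quoted above, $\CM$ is not contractible.

\textbf{Step 4: Forward invariance.}
Apply Lemma~\ref{averaging} with $P=\bar U$. Phase invariance gives $\varphi=-\nabla\bar U\cdot\nabla U$. Invariance under $e^{tS}$ gives
\[
\varphi(e^{tS}w)=-\nabla\bar U(w)\cdot\nabla(U\circ e^{tS})(w),
\]
so that $\avg\varphi=-\|\nabla\bar U\|^2$. Choose $\varepsilon>0$ with $\|\nabla\bar U\|\ge\varepsilon$ on the compact shell $\{|\bar U-c|\le\varepsilon\}$, and take $\chi=1$ on this shell.

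As $C\to\infty$, the difference $P_C-\bar U$ and its gradient tend to zero uniformly. For large $C$, the number $c$ is thus a regular value of every convex combination of $\bar U$ and $P_C$. Hence $\CM_C\coloneqq\{P_C\le c\}$ is diffeomorphic to $\CM$. Its boundary lies in the shell, where \eqref{corrected} gives $\dot P_C\le-\varepsilon^2+O(1/C)<0$. So $\CM_C$ is forward invariant. It also contains a ball around the origin, since $c>0$.

If the origin were globally asymptotically stable, it would attract compact sets uniformly. The flow would then deform $\CM_C$, within itself, into that ball. This would make $\CM_C$ contractible, contradicting Step 3.
\end{proof}

For identical nodes, only the largest size of $\CI(M,r)$ matters. Theorems~\ref{sufficiency} and \ref{necessity} then give the following.

\begin{corollary}[Identical Nodes]\label{identical}
Let all nodes have the same bistable parameters $(\omega,\sigma,a,b)$, and let $\CG$ have matching number $\nu$. There is a safe wiring on $\CG$ that makes the network seizure-free for all large $C$ if and only if
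\[
\min\{n,\,2\nu+1\}\,|\sigma|>a^2b .
\]
\end{corollary}

Consider the two parameter sets simulated in \cite{Qin}, with $a=b=1$. For $\sigma=-0.8$, every connected graph admits such a wiring. For $\sigma=-0.2$, a connected graph admits one exactly when it has three disjoint edges.

Size alone is not what matters. Any bistable oscillator satisfies the condition on a long enough path. On a star with at least two leaves, the condition is $3|\sigma|>a^2b$, however many leaves are added.

\subsection{Arbitrary wirings}

Theorem~\ref{necessity} says nothing about unsafe wirings or moderate coupling. The following bound covers both, for networks whose stability is certified by a convex function.

\begin{theorem}[Convex Lyapunov Functions]\label{convex}
Let the wiring, the frequencies, and $C$ be arbitrary. Suppose that a convex, positive definite function $V\colon\Cx^n\to\R$ is nonincreasing along all unforced solutions of \eqref{network}. Then
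\[
\sum_ks_k\ge\frac25\min_kh_k .
\]
\end{theorem}

\begin{proof}
The flow commutes with multiplication by $e^{i\theta}$. Replacing $V$ by $\max_\theta V(e^{i\theta}z)$, we may assume that $V$ is phase invariant. For $c>0$, the set $\{V\le c\}$ is a forward invariant convex body. Let $\mathbb E$ denote the mean over this body, and put $\xi_k=|z_k|^2/a_k$. By Liouville's formula, the mean divergence of the vector field is nonpositive. Since $A_{kk}=0$, this says that
\begin{equation}\label{divergence}
\sum_kh_k\,\mathbb E\big[4\xi_k-3\xi_k^2\big]\le\sum_ks_k .
\end{equation}

The marginal density of $z_k$ has the form $\phi(|z_k|)$, and $\phi$ is log-concave by Pr\'ekopa's theorem \cite{Prekopa}. For log-concave $\phi$, the sequence $\frac1{p!}\int_0^\infty t^p\phi(t)\,dt$ is log-concave in $p$ \cite{Borell}. Taking $p=1,3,5$ gives $\mathbb E[\xi_k^2]\le\frac{10}3m_k^2$, where $m_k=\mathbb E[\xi_k]$. Therefore,
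\[
\mathbb E\big[4\xi_k-3\xi_k^2\big]\ge4m_k-10m_k^2 .
\]
The number $\max_km_k$ depends continuously on $c$. It tends to $0$ as $c\to0$ and to $\infty$ as $c\to\infty$. Choose $c$ so that it equals $\frac15$. Then every term on the left of \eqref{divergence} is nonnegative, and one of them is at least $\frac25h_k$.
\end{proof}

On a graph with a perfect matching, Theorem~\ref{sufficiency} produces a convex Lyapunov function as soon as $\sum_ks_k>\min_kh_k$. The two bounds differ only by the factor $5/2$.

\section{Concluding Remarks}

In this paper, we have shown that strong additive coupling can remove every sustained oscillation from a network of bistable nodes. Under the matching condition \eqref{matching}, an excitatory--inhibitory tree that only redistributes energy makes the rest state globally stable. For nodes with a common frequency, no fixed safe wiring does so at strong coupling when the condition fails.

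The results concern a phenomenological model, and the construction is qualitative. The weights may differ greatly in magnitude, and we give no estimate of $C_0$. We also leave open whether unsafe wirings or moderate coupling can improve on \eqref{matching}. For identical nodes, Theorem~\ref{convex} shows that any seizure-free network with $n|\sigma|<\frac25a^2b$ would have no convex Lyapunov function.

\appendix

\begin{pfof}{Lemma~\ref{nogo}}
We look for solutions $z=e^{i\omega t}x$ with $x\in\R^n$. These satisfy
\[
\dot x_k=\big(-s_k+h_kg(x_k^2/a_k)\big)x_k+C(Ax)_k .
\]
If $A$ is nonnegative, the set $\{x\ge0\colon x_1\ge\sqrt{a_1}\}$ is forward invariant, because $h_1>s_1$.

If $A$ is symmetric, then $\dot x=-\nabla\Phi$ for a coercive function $\Phi(x)=\sum_k\Phi_k(x_k)-\frac C2x^\top Ax$ with each $\Phi_k$ even. Let $x$ minimize $\Phi$ over the half-space $x_1\ge\sqrt{a_1}$. Changing the signs of $x_2,\dots,x_n$ cannot lower $\Phi$, so $(Ax)_1\ge0$. If $x_1=\sqrt{a_1}$, this gives $\partial_1\Phi(x)<0$, contradicting minimality. Hence $x$ is an interior minimizer, and $e^{i\omega t}x$ is a nonzero periodic solution.
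\end{pfof}

\begin{pfof}{Lemma~\ref{safe}}
Adding an imaginary multiple of the identity does not affect stability. Safety therefore means that $A+\Lambda$ is Hurwitz for every diagonal $\Lambda$ whose diagonal entries have negative real parts. If $A=DSD^{-1}$, this holds because $S+\Lambda$ has negative definite Hermitian part.

Conversely, let $A$ be safe and irreducible, and put $p(X)=\det(iA+X)$ for diagonal $X$. For real $X$, the matrix $A-iX$ is a limit of Hurwitz matrices and has imaginary trace. Its spectrum is thus imaginary, so $p$ has real coefficients. By safety and conjugation, $p(X)\ne0$ whenever all $\operatorname{Im}X_{kk}>0$. A real multiaffine polynomial with this property satisfies $\partial_jp\,\partial_kp\ge p\,\partial_j\partial_kp$ at real points \cite{Branden}. In terms of $R=(iA+X)^{-1}$, for real $X$ with $p(X)\ne0$, we obtain
\begin{equation}\label{rayleigh}
R_{jj}\in\R,\qquad R_{jk}R_{kj}\ge0 .
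\end{equation}

No entry of $R$ vanishes identically in $X$. Indeed, in the expansion in powers of $X^{-1}$, a shortest path between two nodes contributes a monomial that no other walk between them shares. Fix a real $X$ for which all entries of $R$ are nonzero.

Let $j,k,\ell$ be distinct. Adding $t\in\R$ to $X_{\ell\ell}$ changes $R_{jk}$ into $R_{jk}-\tau R_{j\ell}R_{\ell k}$, where $\tau=t/(1+tR_{\ell\ell})$. By \eqref{rayleigh} and continuity,
\[
(R_{jk}-\tau R_{j\ell}R_{\ell k})(R_{kj}-\tau R_{k\ell}R_{\ell j})\ge0
\]
for all real $\tau$. The two roots of a nonnegative quadratic have equal modulus. Hence $\rho_{jk}\coloneqq|R_{jk}/R_{kj}|^{1/2}$ satisfies $\rho_{jk}=\rho_{j\ell}\rho_{\ell k}$, and so $\rho_{jk}=d_j/d_k$ for some positive $d_j$. Together with \eqref{rayleigh}, this makes $D^{-1}RD$ Hermitian. Then $iD^{-1}AD$ is Hermitian, and $D^{-1}AD$ is skew-symmetric.
\end{pfof}

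\begin{pfof}{Lemma~\ref{construction}}
Take $r$ and $M$ as in \eqref{matching}. Enlarging $M$ preserves the inequality, so we assume that $M$ is maximal. For a set $T$ of nodes containing $r$, define
\[
\beta(T)\coloneqq\sum_{k\in T\cap\CI(M,r)}s_k-h_r,\qquad\delta\coloneqq\frac{\beta(\{1,\dots,n\})}n>0 .
\]

We grow a tree on a node set $T$, together with a skew-symmetric matrix $S$ having this tree as its graph. Nodes are numbered in order of insertion, starting with $r=1$. At each stage, $S$ will have a unit eigenvector $v$ with the following properties:
\begin{enumerate}
\item[(a)] its eigenvalue $i\lambda$ is simple, $\lambda>0$, and $v$ has no zero entry;
\item[(b)] every unprotected eigenvector is a multiple of $v$ or $\bar v$;
\item[(c)] either $Q_1(v)>0$, or $2Q_1(v)>\beta(T)-\delta|T|$.
\end{enumerate}
When $T$ contains all nodes, (c) gives $Q_1(v)>0$. By (a) and (b), $S$ is then protective.

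The idea is to confine any shortage of damping to the one mode $v$, and to let each edge of $M$ take over part of it. This resembles the proof of the Schur--Horn theorem by plane rotations. Here the rotations are produced by weak resonant links.

\textbf{Start.} If $r$ is matched, let $T$ be its edge in $M$, with weight one. The eigenvectors are the multiples of $v=(1,i)^\top/\sqrt2$ and $\bar v$, and $2Q_1(v)=\beta(T)$.

If $r$ is unmatched, maximality gives a neighbor $p$ of $r$ that is matched to some $p'$. Give the path $r,p,p'$ the weights $\sqrt\theta$ and $\sqrt{1-\theta}$, with $0<\theta<1$. The eigenvalues are $0$ and $\pm i$. The entries of a unit kernel vector $y$ have squared moduli $(1-\theta,0,\theta)$. Those of a unit eigenvector $v$ for $i$ have squared moduli $\frac12(\theta,1,1-\theta)$. Choose $\theta$ so that
\[
Q_1(y)=(1-\theta)(s_r-h_r)+\theta s_{p'}\in(0,\delta).
\]
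Then $y$ is not unprotected at any node, and $2Q_1(v)=\beta(T)-Q_1(y)$. Properties (a)--(c) hold in both cases.

\textbf{Adding a leaf.} Attach a new node $p$ to a neighbor $\ell\in T$ with a small weight $\epsilon>0$, and call the new matrix $S_\epsilon$. The simple eigenvalue $i\lambda$ persists, with a unit eigenvector $v_\epsilon\to(v,0)$. The new entry of $v_\epsilon$ is a nonzero multiple of its $\ell$th entry, so (a) holds for small $\epsilon$. Property (c) persists if $Q_1(v)>0$ or if $p$ is unmatched.

Suppose that (b) fails along a sequence $\epsilon\to0$. Then $S_\epsilon$ has unit eigenvectors orthogonal to $v_\epsilon$ and $\bar v_\epsilon$ that are unprotected at some fixed $k$. We have $k\in T$, because $e_p$ is not an eigenvector of $S_\epsilon$. A limit point $y$ of these vectors is an eigenvector of $S\oplus0$ that is unprotected at $k$. Its restriction to $T$ is nonzero, and restriction can only lower $Q_k$. This restriction is an unprotected eigenvector of $S$ orthogonal to $v$ and $\bar v$, which contradicts (b).

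\textbf{Adding an edge of $M$.} Suppose that $Q_1(v)\le0$. Let $\{p,p'\}\in M$ lie outside $T$, with $p$ adjacent to $\ell\in T$. Extend $S$ skew-symmetrically to $S_\epsilon$ by the entries
\[
(S_\epsilon)_{\ell p}=\epsilon,\qquad(S_\epsilon)_{pp'}=\lambda+\epsilon\tau,
\]
where $\tau\in\R$ is to be chosen. At $\epsilon=0$, the eigenvalue $i\lambda$ is double, with orthonormal eigenvectors $v$ and $y=(e_p+ie_{p'})/\sqrt2$. In this basis, the compression of $-i\,dS_\epsilon/d\epsilon$ to the eigenspace is
\[
\begin{bmatrix}0&\gamma\\ \bar\gamma&\tau\end{bmatrix},\qquad|\gamma|=\frac{|v_\ell|}{\sqrt2}\ne0 .
\]
This matrix has distinct eigenvalues. By first-order perturbation theory \cite[Ch.~II]{Kato}, $i\lambda$ splits into two simple eigenvalues of $S_\epsilon$, whose unit eigenvectors $v_\epsilon^\pm$ can be chosen to converge to unit eigenvectors $v^\pm$ of the compression.

The coefficients of $v^+$ in the basis $(v,y)$ have squared moduli $(\theta,1-\theta)$, and those of $v^-$ have squared moduli $(1-\theta,\theta)$. Every $\theta\in(0,1)$ arises for some $\tau$. Since $v$ and $y$ have disjoint supports,
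\begin{align*}
Q_1(v^+)&=\theta Q_1(v)+(1-\theta)Q_1(y),\\
Q_1(v^-)&=Q_1(v)+Q_1(y)-Q_1(v^+),
\end{align*}
where $Q_1(y)=\frac12(s_p+s_{p'})>0$. Choose $\theta$ so that $0<Q_1(v^+)<\delta$. Then
\[
2Q_1(v^-)>2Q_1(v)+s_p+s_{p'}-2\delta .
\]
Neither $v^+$ nor $v^-$ has a zero entry. For small $\epsilon$, the vector $v_\epsilon^-$ therefore satisfies (a) and (c) on $T\cup\{p,p'\}$, while $v_\epsilon^+$ and its conjugate are not unprotected.

All remaining eigenvectors are orthogonal to $v_\epsilon^\pm$ and their conjugates. Suppose that unit vectors among them were unprotected at a fixed $k$ along a sequence $\epsilon\to0$. A limit point would be orthogonal to $v,\bar v,y,\bar y$, and hence supported on $T$. It would be an unprotected eigenvector of $S$, contradicting (b). Thus (b) holds for $v_\epsilon^-$.

\textbf{Completion.} While $Q_1(v)\le0$ and some node lies outside $T$, choose such a node $p$ adjacent to $T$, which is possible because $\CG$ is connected. Add it as a leaf if it is unmatched. Otherwise add its edge of $M$. That edge lies outside $T$, because matched nodes have so far been inserted in pairs. Once $Q_1(v)>0$, add all remaining nodes as successive leaves. The process ends with a spanning tree satisfying (a)--(c).
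\end{pfof}

\end{document}
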